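# The Price of Adaptive Prediction in Tree Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learned graphical model is often used interactively, with the next variable to observe chosen from the values seen so far. For zero-field Ising models on a known tree with $p$ nodes, Bresler and Karzand showed that $O(\eta^{-2}k\log p)$ samples make all marginals of order $k$ accurate to within $\eta$, whatever the tree and the interaction strengths. We show that this guarantee does not extend to $k$ adaptively chosen variables, and we determine what replaces it. For every tree, every $2\le k\le p$, every bound $\beta\ge1$ on the interactions, and small $\eta$, the sample complexity at constant confidence is $\Theta\big(\eta^{-2}(k\log(ep/k)+\min\{\Lambda_k,\,ke^{2\beta}/\beta\})\big)$. Here $\Lambda_k$ is an explicit parameter of the tree, equal to $\min\{2^{k-1},p\}$ for a chain. The lower bound holds for all estimators, and moment matching attains it.**

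## I. Introduction

In diagnosis, adaptive testing, and recommendation, the variables that are observed depend on earlier observations. A system asks a question, computes posteriors, and uses them to select the next question. The model must then be accurate on the variables to which this process leads.

Bresler and Karzand [4], [5] measure the quality of an estimate $Q$ of $P$ by the local total variation

$$\mathcal L^{(k)}(P,Q)=\max_{|S|\le k}d_{\mathsf{TV}}(P_S,Q_S).$$

For zero-field Ising models on a known tree, they prove in [5] that moment matching achieves $\mathcal L^{(k)}\le\eta$ from $O(\eta^{-2}k\log p)$ samples. This bound is linear in $k$, is the same for all trees, and does not involve the strength of the interactions.

The set $S$ in this loss cannot depend on the configuration being observed. To allow such dependence, let $D$ be a decision tree that queries spins one at a time, and let $P_D$ be the law of the leaf it reaches under $P$. Define the *adaptive* local total variation

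$$\mathcal A^{(k)}(P,Q)=\max_{\mathrm{depth}(D)\le k}d_{\mathsf{TV}}(P_D,Q_D).\tag{I.1}$$

Suppose $D$ has depth at most $k-1$ and each leaf $y$ names a node $i(y)$ to be predicted. The triangle inequality gives, as in [4],

$$\sum_y P(y)\,\big|P(X_{i(y)}=+\mid y)-Q(X_{i(y)}=+\mid y)\big|\le2\mathcal A^{(k)}(P,Q).\tag{I.2}$$

**Motivating Question:** For which trees and interaction strengths does the guarantee of [5] survive adaptive observation, and how many samples are needed when it does not?

We answer this question up to universal constants, for zero-field models on a known tree with interactions bounded by any $\beta\in[1,\infty]$. The sample complexity can be exponential in $k$, and it depends on both the shape of the tree and $\beta$. For example, take a chain with $\beta\ge\frac12\log p$ and $k=\lceil\log_2p\rceil$. At small constant accuracy, $O(\log^2p)$ samples suffice for $\mathcal L^{(k)}$. Every estimator needs $\Omega(p)$ samples for $\mathcal A^{(k)}$, as many as for learning the entire distribution.

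The reason is binary search. A long chain of strong edges may contain a single edge whose endpoints disagree. Any fixed edge is rarely that edge, so a poor estimate of its parameter has little effect on a fixed marginal. Bisection finds the disagreement wherever it occurs, and the next prediction depends on the relative strengths of the edges at that location. The matching upper bound shows that such searches account for the whole cost of adaptivity.

### A. Related work

The closest work is [5]. Local total variation for unknown trees is studied in [4] and by Boix-Adserà, Bresler and Koehler [3], who remove the dependence on interaction strength. Noisy observations are treated in [17], and the marginal on the leaves of a latent tree in [14]. In all of these papers the observed set is independent of the configuration.

In global total variation, a known tree requires $\Theta(p/\eta^2)$ samples [10]; see [2], [8] for unknown trees. Bun, Desai and Ferreira Pinto [6] study distribution testing against restricted classes of distinguishers, including decision trees. Adaptive collection of *training* data, surveyed in [20], is a different problem, since our training samples are i.i.d. and fully observed.

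We are not aware of earlier bounds for estimating Ising models under (I.1). Combining [10] with a union bound over decision trees gives the upper bound $O(\eta^{-2}\min\{p,2^k\log p\})$, while [5] gives the lower bound $\Omega(\eta^{-2}\max\{k,\log p\})$. Our results close this exponential gap for each tree.

Several tools are borrowed. Paired perturbations are standard in lower bounds [19]. The upper bound uses the random-cluster representation [11] and the convexity argument of [5, Lemma V.6], credited there to Koehler and Boix. In place of the Hellinger subadditivity of [7], we use a total variance argument familiar from reinforcement learning [1] and related to the O'Donnell–Servedio inequality [18].

## II. Model and Notation

Let $\mathsf T=(\mathcal V,\mathcal E)$ be a tree with $p$ nodes, and let $2\le k\le p$. For $\beta\in[1,\infty]$, let $\mathcal P_{\mathsf T}(\beta)$ consist of the distributions

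$$P(x)\propto\exp\Big(\sum_{(i,j)\in\mathcal E}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^{\mathcal V},\quad|\theta_{ij}|\le\beta,$$

with infinite parameters understood as limits. Put $\xi=1+e^{2\beta}>8$. Under $P$, the variables $Y_e=\mathbf 1\{X_i\ne X_j\}$, $e=(i,j)\in\mathcal E$, are independent Bernoulli variables with means

$$q_e=1/(1+e^{2\theta_e})\in[1/\xi,\,1-1/\xi].$$

The letters $c,C$ denote positive universal constants that may change from line to line, and $\log$ is the natural logarithm. We write $Pf=\mathbb E_Pf$. The loss $\mathcal A^{(k)}(P,Q)$ is the maximum of $|Pf-Qf|$ over $\{0,1\}$-valued decision trees $f$ of depth at most $k$, so it satisfies the triangle inequality.

*a) Estimation:* Given $n$ i.i.d. samples, let $\hat q_e$ be the empirical mean of $Y_e$. The moment matching estimate $Q$ is the zero-field model on $\mathsf T$ with parameters $\hat q_e$. The variables $n\hat q_e$ are independent binomials.

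*b) The tree parameter:* Let $s_m$ be the largest number of edges in a subtree spanned by at most $m$ nodes. Thus $s_1=0$ and $s_2$ is the diameter. Define

$$\Lambda_k=\min_{1\le m\le k}\big(s_m+2^{k-m}\big),\qquad N_*=\min\Big\{\Lambda_k,\frac{k\xi}{\log\xi}\Big\},\qquad N=k\log\frac{ep}k+N_*,$$

where $N_*=\Lambda_k$ if $\beta=\infty$. Note that $\xi/\log\xi\asymp e^{2\beta}/\beta$.

A subtree spanned by $J+1$ nodes is a union of at most $J$ edge-disjoint paths. Also, fixing one of $m$ nodes and dividing the others into groups of at most $J$ gives

$$s_m\le\lceil(m-1)/J\rceil\,s_{J+1}.\tag{II.1}$$

## III. Main Result

**Theorem III.1.** *Let $P\in\mathcal P_{\mathsf T}(\beta)$ and $\eta,\delta\in(0,1/2]$. If $n\ge C\eta^{-2}(N+k\log(1/\delta))$, then the moment matching estimate satisfies $\mathcal A^{(k)}(P,Q)\le\eta$ with probability at least $1-\delta$.*

**Theorem III.2** (Necessary number of samples)**.** *There is a universal $c>0$ such that, if $0<\eta\le c$ and $n\le c\eta^{-2}N$, then every estimator $\phi$ satisfies*

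$$\sup_{P\in\mathcal P_{\mathsf T}(\beta)}\mathbb P\big[\mathcal A^{(k)}(P,\phi(X^{(1:n)}))>\eta\big]\ge1/4.$$

*The estimator may output any distribution on $\{-1,+1\}^{\mathcal V}$.*

**Corollary III.3.** *For every tree, $2\le k\le p$, $\beta\in[1,\infty]$ and $0<\eta\le c$, the minimax number of samples for achieving $\mathcal A^{(k)}\le\eta$ with probability $9/10$ is $\Theta(N/\eta^2)$. For a chain it is*

$$\Theta\Big(\eta^{-2}\Big(k\log\frac{ep}k+\min\Big\{2^k,\ p,\ \frac{ke^{2\beta}}\beta\Big\}\Big)\Big).$$

Hence the guarantee of [5] extends to adaptive observation exactly when $N_*=O(k\log p)$. This includes all trees of diameter $O(\log p)$, at any interaction strength. For an intermediate example, join at least $k$ paths of length $\ell$ at a common endpoint. Then $\Lambda_k\asymp2^k$ for $k\le\log_2\ell$, and $\Lambda_k\asymp\ell(1+k-\log_2\ell)$ for larger $k$. We do not claim that the dependence on $\delta$ in Theorem III.1 is optimal.

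*Proof of Theorem III.2.* We use two standard facts.

First, suppose that $H\ge2$ models are pairwise more than $2\eta$ apart, and that each satisfies $n\,\mathrm{KL}(P\|P_0)\le\frac16\log H$ for a common $P_0$. By Fano's inequality [21], every estimator fails with probability at least $1/4$ on one of them.

Second, for $\gamma\in[0,1]$, the distribution $\mathrm{Ber}(\frac{1+\gamma}2)^{\otimes R}$ is at total variation distance at least

$$c\min\{1,\gamma\sqrt R\}\tag{III.1}$$

from both $\mathrm{Ber}(\frac12)^{\otimes R}$ and $\mathrm{Ber}(\frac{1-\gamma}2)^{\otimes R}$.

It suffices to prove the theorem with $N$ replaced by each of its two terms.

*a) The term $k\log(ep/k)$:* This is a routine sparse packing and needs no adaptivity. Put $s=\lceil k/16\rceil\le k/2$. If $p\ge9$, then $s\le(p-1)/8$. By [16, Lemma 4.10], there are $H$ edge sets of size $s$ whose pairwise symmetric differences have size at least $s/2$, with

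$$\log H\ge cs\log\frac{p-1}s\ge ck\log\frac{ep}k.$$

If $p\le8$, use the empty set and a single edge.

For each set $F$, put $q_e=(1-\gamma)/2$ on $F$ and $q_e=1/2$ elsewhere, where $\gamma=C_1\eta/\sqrt s$. For small $\eta$ we have $\gamma\le1/2$, so these models lie in $\mathcal P_{\mathsf T}(1)$. Given two sets, label them so that $|F\setminus F'|\ge s/4$, and query the at most $k$ endpoints of $F\setminus F'$. By (III.1), the two models are more than $2\eta$ apart if $C_1$ is large and $\eta$ is small. Each has divergence at most $s\gamma^2=C_1^2\eta^2$ from the uniform distribution, so Fano's inequality applies.

For the term $N_*$, we may now assume that $N_*\ge C_2k$ for a large constant $C_2$.

*b) Choice of paths:* We select edge-disjoint paths of total length $\ell\ge cN_*$. Put $b=\log_2\xi$.

*Case 1, $k\le16b$.* Here $N_*\le24\xi$. Let $J\ge1$ be the least integer with $s_{J+1}\ge2^{k-2J}$. Then $J\le\lceil k/2\rceil$ and $s_J<4\cdot2^{k-2J}$. By (II.1), or trivially when $J=1$, we have $s_{2J-1}\le2s_J$. Therefore

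$$\Lambda_k\le s_{2J-1}+2^{k-2J+1}\le10\cdot2^{k-2J}.$$

Take at most $J$ edge-disjoint paths of total length $s_{J+1}$, and shorten them to total length $\ell=\min\{2^{k-2J},\lfloor\xi/8\rfloor\}$.

*Case 2, $k>16b$.* Put $J=\lfloor k/8\rfloor$. By (II.1), $\Lambda_k\le s_k+1\le17s_{J+1}$. Take at most $J$ edge-disjoint paths of total length

$$\ell=\min\{s_{J+1},\lfloor k\xi/(128b)\rfloor\},$$

and cut them into as few paths of length at most $\xi/8$ as possible. This leaves at most $J+16\ell/\xi\le k/4$ paths.

In both cases, remove an end edge from each path of odd length, and divide every path into consecutive *pairs* of edges. For $C_2$ large, the number $M$ of pairs satisfies $8\le\ell/4\le M\le\ell/2$. Set

$$q=\max\{2/\xi,\ 1/(4\ell)\}\le1/4.$$

Each path has length at most $1/(4q)$, and $Mq\ge1/16$.

*c) The models:* Let $0<\gamma\le1/2$ and $\sigma\in\{-1,+1\}^M$. In $P_\sigma$, the two edges of pair $i$ have parameters $q(1+\gamma\sigma_i)$ and $q(1-\gamma\sigma_i)$. All other edges have parameter $1/2$. Then $P_\sigma\in\mathcal P_{\mathsf T}(\beta)$.

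Call a pair *odd* if its two end spins disagree. Pairs are odd independently, with probability

$$r=2q-2q^2(1-\gamma^2)\in[q,2q],$$

which does not depend on $\sigma$. Given that pair $i$ is odd, the disagreement lies on its first edge with probability

$$(1+\gamma'\sigma_i)/2,\qquad\text{where }\gamma'=2q\gamma/r\ge\gamma.\tag{III.2}$$

*d) The decision tree:* Process the paths in order. Query both ends of a path. If they disagree, bisect along the endpoints of its pairs until an odd pair is isolated, and query the midpoint of that pair. We then say that the pair is *found*. On a path with $a$ pairs, this search costs at most $\lceil\log_2a\rceil+1$ queries beyond the two ends. Stop when all paths have been processed or $k$ queries have been made.

We claim that pair $i$, given that it is odd, is found with probability at least $1/2$.

In Case 1, no other pair is odd with probability at least $1-\ell q=3/4$. On this event, pair $i$ is found within $2J+(k-2J)$ queries.

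In Case 2, no other pair on the same path is odd with probability at least $3/4$. The expected number of other odd pairs on all paths is at most $\ell q\le k/(64b)$, so with probability at least $3/4$ there are at most $k/(16b)$ of them. Each search costs at most $b$ queries. When both events hold, pair $i$ is found and the total cost is at most $k/2+b+k/16\le k$. This proves the claim.

*e) Separation:* By the Varshamov–Gilbert bound [21], there are at least $2^{M/8}$ sign vectors at pairwise Hamming distance at least $M/8$. Fix two of them, $\sigma$ and $\sigma'$, and let $R$ count the found pairs on which they differ.

The set of found pairs is determined by which pairs are odd, so it has the same law in both models. Given this set, the midpoint queries reveal independent bits with means (III.2). By (III.1),

$$\mathcal A^{(k)}(P_\sigma,P_{\sigma'})\ge c\,\mathbb E\min\{1,\gamma\sqrt R\}.$$

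The claim gives $\mathbb ER\ge Mr/16$. Since $R$ is at most the number of odd pairs, $\mathbb ER^2\le Mr+(Mr)^2\le17(Mr)^2$. The Paley–Zygmund inequality now yields

$$\mathcal A^{(k)}(P_\sigma,P_{\sigma'})\ge c\min\{1,\gamma\sqrt{Mq}\}.$$

Choose $\gamma=C_3\eta/\sqrt{Mq}$. For $C_3$ large and $\eta$ small, we have $\gamma\le1/2$ and the separation exceeds $2\eta$. The divergence of $P_\sigma$ from the model with $\gamma=0$ is at most $3Mq\gamma^2=3C_3^2\eta^2$. Fano's inequality completes the proof. □

On a chain, the exponential lower bound already holds for a single prediction, made after an observation rule that the learner knows in advance.

**Proposition III.4.** *Let $\mathsf T$ be a chain and $k\ge3$. There is a decision tree of depth at most $k-1$, with a target at each leaf, such that for every estimator the left side of (I.2) has expectation at least*

$$c\min\Big\{1,\sqrt{\min\{2^k,p,e^{2\beta}\}/n}\Big\}$$

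*for some $P\in\mathcal P_{\mathsf T}(\beta)$.*

*Proof.* Let $\ell\ge2$ be the largest power of two not exceeding $\min\{2^{k-2},p-1,\xi/4\}$. Use the models $P_\sigma$ on one path of length $\ell$, with $q=1/(2\ell)$ and $\gamma=\min\{1/2,(52nq)^{-1/2}\}$. Run the search above, and take the midpoint as the target instead of querying it. If the two ends agree, the target is arbitrary.

The leaf probabilities do not depend on $\sigma$. The search ends at pair $i$ with probability at least $r(1-\ell q)\ge q/2$, and the posterior there is given by (III.2).

Changing $\sigma_i$ changes the law of the training data by a divergence of at most $26nq\gamma^2\le1/2$, and hence by at most $1/2$ in total variation. For uniform $\sigma$, any estimate of this posterior therefore has mean absolute error at least $\gamma/4$. Summing over the $\ell/2$ pairs gives expected loss at least $\gamma/32$. □

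## IV. Proof of Theorem III.1

### A. Reduction and events of interest

Put $L=\log(p/\delta)$ and $K=k\log(ep/(k\delta))$, so that $K\ge\max\{k,L\}$ and $L\ge1$. We show that, when $n\ge C(K+N_*)$,

$$\mathcal A^{(k)}(P,Q)\le C\sqrt{(K+N_*)/n}\tag{IV.1}$$

with probability $1-O(\delta)$. Rescaling $\delta$ then gives the theorem.

Changing the signs of fixed spins preserves the loss and commutes with moment matching. We may thus assume that all $q_e\le1/2$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat q_e-q_e|\le1/32$ for all $e$. We work on this event.

Call $e$ *strong* if $q_e\le1/8$ and *weak* otherwise. Pass from $P$ to $Q$ in two stages, changing first the weak parameters and then the strong ones. In each stage, condition on $Y_e$ for the unchanged edges and contract those edges. Each original spin is then a fixed sign times a spin of the contracted tree, so the depth of a decision tree does not increase. Contraction does not increase any $s_m$ either.

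It is therefore enough to treat trees with at most $p$ nodes in which all edges are weak or all are strong. We assume that no node is queried twice along a branch.

For a path $\pi$, let $q_\pi$ and $\hat q_\pi$ be the probabilities under $P$ and $Q$ that its end spins disagree. For a path $\pi$ and an edge set $F$, define

$$z_\pi=n\big(\sqrt{\hat q_\pi}-\sqrt{q_\pi}\big)^2,\qquad x_F=\Big(\sum_{e\in F}z_e-3|F|\Big)_+.$$

**Lemma IV.1.** *We have $\mathbb Ee^{z_\pi/2}\le3$ and $\mathbb Ee^{x_F/2}\le2$.*

**Lemma IV.2.** *Let $\Gamma_v\ge0$ be at most $p$ random variables with $\mathbb Ee^{\Gamma_v}\le e^a$. With probability at least $1-\delta$, we have $\sum_{v\in S}\Gamma_v\le ka+K$ for all $S$ with $|S|\le k$.*

For strong edges, put $\kappa_e=2q_e\le1/4$ and $\hat\kappa_e=2\hat q_e$. The *mass* of an edge set is the sum of its $\kappa_e$. Given a directed path $e_1,\dots,e_\ell$, declare each edge *closed* independently with probability $\kappa_e$, and *open* otherwise. Let $\tau$ be the index of the first closed edge, or $\ell+1$ if there is none. Let $\nu$ be the law of $\tau$, and let $\hat\nu$ be its law when $\hat\kappa$ replaces $\kappa$. Write $\|g\|_{\mathsf{BV}}=\sum_i|g(i+1)-g(i)|$.

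**Lemma IV.3.** *Suppose that all edges are strong and $n\ge CL$. With probability at least $1-2\delta$, for all directed paths, all $b\in\{1,2,4,\dots,2^k\}$, and all $g:\{1,\dots,\ell+1\}\to[0,1]$ with $\|g\|_{\mathsf{BV}}\le b$,*

$$|\hat\nu g-\nu g|\le C\Big(\sqrt{\frac bn}+\frac Ln+\sqrt{\frac{L\operatorname{Var}_\nu g}n}\Big).$$

These lemmas are proved in Section IV-F. The events to which we apply them do not depend on the decision tree. When analyzing a decision tree, we hold the training data fixed.

### B. Subadditivity over adaptive steps

Consider a process with $t_*$ steps, each having finitely many outcomes. Let $P$ and $Q$ be two laws for it, given by kernels $P_t$ and $Q_t$ that depend on the history. For a $[0,1]$-valued function $f$ of the process, define $f_{t_*}=f$ and $f_{t-1}=P_tf_t$.

**Lemma IV.4.** *Suppose that $a_t,b_t\ge0$ are functions of the history before step $t$, and that*

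$$|(Q_t-P_t)g|\le a_t+\sqrt{b_t\operatorname{Var}_{P_t}g}\qquad\text{for }g\in\{f_t,f_t^2\}.$$

*Then $|Qf-Pf|\le A+3\sqrt B$, where $A=\mathbb E_Q\sum_ta_t$ and $B=\mathbb E_Q\sum_tb_t$.*

The proof is in the Appendix.

Let $h(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and call $h_t=h(P_t,Q_t)$ the *cost* of step $t$. Sum the identity

$$Q_t-P_t=(\sqrt{Q_t}-\sqrt{P_t})^2+2\sqrt{P_t}\,(\sqrt{Q_t}-\sqrt{P_t})$$

against $g-P_tg$. By Cauchy–Schwarz, the choice $a_t=h_t$, $b_t=4h_t$ is always allowed. Consequently

$$|Qf-Pf|\le7\Big(\mathbb E\sum_th_t\Big)^{1/2}.\tag{IV.2}$$

By symmetry, the expectation may be taken under either law. Up to the constant, (IV.2) also follows from known Hellinger chain rules [12], [13].

We will use that $h$ is subadditive over product measures and does not increase under maps. Direct calculation also gives

$$h(\mathrm{Ber}(u),\mathrm{Ber}(\hat u))\le7(\sqrt u-\sqrt{\hat u})^2\qquad\text{for }u\le1/2.\tag{IV.3}$$

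### C. Weak edges

Fix a root and give it a uniform spin. Label the edges independently as follows:

- *reset to $+$* or *reset to $-$*, with probability $1/16$ each;
- *flip*, with probability $q_e-1/16$;
- *copy*, with the remaining probability.

Applying these instructions from parent to child generates $P$. Using $\hat q_e$ instead generates $Q$. Bounding $h$ by the $\chi^2$-divergence shows that reading the label of $e$ costs at most $19(\hat q_e-q_e)^2\le76z_e/n$. Reading the root spin costs nothing.

To answer a query at $v$, read the labels along its upward path $e_1(v),e_2(v),\dots$ until a reset or the root is reached. Once this walk meets a label read earlier, all further labels it needs have also been read. Thus $e_i(v)$ is newly read with conditional probability at most $(7/8)^{i-1}$. The expected cost of the query is at most $C\Gamma_v/n$, where

$$\Gamma_v=\tfrac12\sum_i(7/8)^{i-1}z_{e_i(v)}.$$

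Independence, Jensen's inequality and Lemma IV.1 give $\mathbb Ee^{\Gamma_v}\le3^8$. By Lemma IV.2 and (IV.2), $\mathcal A^{(k)}(P,Q)\le C\sqrt{K/n}$ with probability $1-O(\delta)$.

### D. Strong edges: dependence on the tree

Close each edge independently with probability $\kappa_e$, and give the open clusters independent uniform spins. This generates $P$, and the same construction with $\hat\kappa_e$ generates $Q$.

Fix a decision tree $f$, with successive queries $v_1,v_2,\dots$. We may draw uniform signs $\epsilon_1,\dots,\epsilon_k$ in advance and answer query $t$ with $\epsilon_j$, where $v_j$ is the first queried node in the cluster of $v_t$. Condition on these signs. Then $f$ is a function of the edge states, and evaluating it only requires knowing which queried nodes share a cluster. We use this representation here and in Section IV-E.

Root the tree at $v_1$. A cluster is identified by its highest node, which we call its *top*. To answer a query, walk upward, reading edges until a closed edge or the root is reached. As before, the newly read edges form an initial segment of the walk. Let $m$ attain the minimum defining $\Lambda_k$.

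*a) The first $m$ queries:* Treat each newly read edge as one step. By (IV.3), it costs at most $14z_e/n$. All these edges lie in the subtree spanned by $v_1,\dots,v_m$.

There are at most $(ep/k)^k$ subtrees spanned by at most $m$ nodes. By Lemma IV.1 and a union bound, with probability at least $1-\delta$ all their edge sets $F$ satisfy $x_F\le2K$. The total cost of these steps is then at most $14(3s_m+2K)/n$.

*b) Later queries:* For $t>m$, let $e_i=(u_i,u_{i+1})$, $1\le i\le\ell$, be the maximal initial run of unread edges above $u_1=v_t$. Reveal its first closed index $\tau$ in a single step. Let $g(\tau)$ be the conditional $P$-expectation of $f$ after this step. We claim that

$$\|g\|_{\mathsf{BV}}\le2^{k-t}.\tag{IV.4}$$

Let $\omega$ be a configuration of edge states drawn under $P$, conditionally on the history before the step. For $i\le\ell$, obtain $\omega^i$ from $\omega$ by opening $e_1,\dots,e_{i-1}$ and closing $e_i$. Then $g(i)=\mathbb Ef(\omega^i)$.

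Fix $\omega$ and a node $v$, and follow open edges upward from $v$. There are two possibilities.

- The walk never visits $\{u_1,\dots,u_\ell\}$. Then the cluster of $v$ has the same top in every $\omega^i$ and does not contain $v_t$. This applies to all earlier queries, because $e_1,\dots,e_\ell$ are unread.
- The walk first visits this set at $u_j$. For $i\ge j$, the node $v$ lies in the cluster of $v_t$ in $\omega^i$. For $i<j$, it lies outside that cluster and has the same top as in $\omega$.

Label the cluster of $v_t$ by a special symbol, and every other cluster by its top. The label of any fixed node changes at most once as $i$ increases, and the labels of $v_1,\dots,v_t$ do not change.

Each of the at most $k-t$ remaining queries therefore splits an interval of $i$ on which all previous queries and labels are constant into at most two intervals. Hence $i\mapsto f(\omega^i)$ has at most $2^{k-t}-1$ jumps. Averaging over $\omega$, and allowing one more jump at $\ell+1$, proves (IV.4).

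*c) Combining the steps:* Since $\|g^2\|_{\mathsf{BV}}\le2\|g\|_{\mathsf{BV}}$, Lemma IV.3 allows the step for query $t>m$ to enter Lemma IV.4 with coefficients

$$a=C\big(\sqrt{2^{k-t}/n}+L/n\big),\qquad b=CL/n.$$

The square roots sum to at most $C\sqrt{2^{k-m}/n}$. The inequality $j\log k\le2^j+k$ gives

$$(k-m)L\le K+(k-m)\log k\le2K+2^{k-m}.$$

Together with the costs from part a), Lemma IV.4 shows that with probability $1-O(\delta)$,

$$\mathcal A^{(k)}(P,Q)\le C\sqrt{(K+\Lambda_k)/n}.\tag{IV.5}$$

Here we used that the bound is trivial when $n<K+\Lambda_k$.

### E. Strong edges: dependence on the interaction strength

Assume $\xi<\infty$, so that $\kappa_e\ge2/\xi$. Reading edges one at a time can cost order $\xi/n$ per query. We save a factor $\log\xi$ by locating a closed edge exactly only when another query comes near it.

Fix a root independently of the decision tree, and put $\rho=\xi^{-1/2}$. For each node $v$, divide its upward path greedily into *blocks* $B_{v,1},B_{v,2},\dots$. A block is the longest next run of mass at most $\rho$, or a single edge if that edge has mass greater than $\rho$. Each block has at most $1/\rho$ edges, and two consecutive blocks have total mass greater than $\rho$.

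Let $m_B$ be the probability under $P$ that block $B$ contains a closed edge. Let $\psi_{v,j}$ be the probability that $B_{v,1},\dots,B_{v,j-1}$ are all open. Then

$$|B|/\xi\le m_B\le1/2,\qquad\sum_j\psi_{v,j}\le\frac2{1-e^{-\rho}}\le\frac3\rho.\tag{IV.6}$$

*a) The exploration:* At any time, each edge is *known*, belongs to a *pending* block, or is *untouched*. Pending blocks are disjoint, and all we know about such a block is that it contains a closed edge. A query at $v$ is processed as follows.

1. While the first edge above $v$ that is not untouched belongs to a pending block, *resolve* that block by revealing its lowest closed edge. That edge and those below it in the block become known. Those above it become untouched.
2. Consider the maximal initial run of untouched edges above $v$. In order, *test* each block $B_{v,j}$ contained in this run, learning whether it has a closed edge. If it does not, its edges become known. If it does, it becomes pending (or known, if it is a single edge), and the query ends.
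3. If all tests are negative and part of a block remains in the run, read that part up to its first closed edge, if any, in one step.

Under either model, given the history, untouched edges retain their original independent laws. Pending blocks are independent of them and of each other, and each is conditioned to contain a closed edge.

The following invariant holds by induction. The upward path from each processed query consists of known open edges until it reaches the root, a known closed edge, or the bottom of a pending block. Every known edge lies on, or terminates, one of these paths. Two queries share a cluster exactly when their paths end at the same object. Thus the exploration determines all answers.

*b) The number of resolutions:* Suppose that query $v_t$ resolves a block made pending by $v_s$. Let $u$ be the lower endpoint of the first edge of that block above $v_t$. The path from $v_t$ to $u$ is untouched, whereas no edge from $v_s$ to $u$ is untouched. Hence $u$ is the lowest common ancestor of $v_s$ and $v_t$. The closed edge revealed lies on a path of mass at most $\rho$ that starts at $u$ and stays inside the block. Different resolutions reveal different closed edges.

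For the set $S$ of nodes queried along a branch, consider the subtree spanned by $S$ and the root. The root, the nodes of $S$, and their lowest common ancestors cut it into fewer than $2k$ paths. Let $F_S$ be the union of the maximal initial and final segments of mass at most $\rho$ of these paths. Then $F_S$ has mass at most $4k\rho$, and it contains every closed edge revealed by a resolution on this branch.

For fixed $S$, the number $Z_S$ of closed edges in $F_S$ satisfies $\mathbb E_P\,\rho^{-Z_S}\le e^{4k}$. There are at most $2^k$ branches. By Jensen's inequality,

$$\mathbb E_P[\text{number of resolutions}]\le\mathbb E_P\max_SZ_S\le\frac{k\log2+4k}{\log(1/\rho)}\le\frac{10k}{\log\xi}.\tag{IV.7}$$

*c) The costs:* A block $B$ is a path, and $m_B=2q_B$. The corresponding probability under $Q$ is $2\hat q_B$. By (IV.3), testing $B$ costs at most $14z_B/n$. Reading part of $B$ costs at most

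$$\frac{14}n\sum_{e\in B}z_e\le\frac{14}n\Big(\frac3\rho+x_B\Big),$$

and this happens at most once per query.

For a resolution, let $\alpha$ and $\hat\alpha$ be the vectors of square roots of the unconditional probabilities that each edge of $B$ is its lowest closed edge. Then $\|\alpha\|^2=m_B$. By (IV.6), the cost is

$$\Big\|\frac\alpha{\|\alpha\|}-\frac{\hat\alpha}{\|\hat\alpha\|}\Big\|^2\le\frac{4\|\alpha-\hat\alpha\|^2}{m_B}\le\frac{56(3|B|+x_B)}{n\,m_B}\le\frac Cn\Big(\xi+\frac{x_B}{m_B}\Big).$$

If $\hat\alpha=0$, this history has probability zero under $Q$, and we define the two kernels to be equal.

Charge the term $x_B/m_B$ to the test that made $B$ pending. That test is positive with conditional $P$-probability $m_B$, so its expected charge is at most $x_B$. A query at $v$ reaches $B_{v,j}$ with conditional probability at most $\psi_{v,j}$. Using (IV.7), we obtain

$$n\,\mathbb E_P\sum_th_t\le C\Big(\frac{k\xi}{\log\xi}+\frac k\rho+\max_{|S|\le k}\sum_{v\in S}\Gamma_v\Big),\qquad\Gamma_v=\frac14\sum_j\psi_{v,j}\big(z_{B_{v,j}}+x_{B_{v,j}}\big).$$

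Lemma IV.1 and Cauchy–Schwarz give $\mathbb Ee^{(z_B+x_B)/4}\le\sqrt6<e$. For fixed $v$ the blocks are disjoint, so independence, Jensen's inequality and (IV.6) give $\mathbb Ee^{\Gamma_v}\le e^{3/\rho}$. Apply Lemma IV.2 and (IV.2), noting that $1/\rho\le\xi/\log\xi$. With probability $1-O(\delta)$,

$$\mathcal A^{(k)}(P,Q)\le C\sqrt{(K+k\xi/\log\xi)/n}.$$

Together with (IV.5) and Section IV-C, this proves (IV.1).

### F. Concentration bounds (Proofs of Lemmas IV.1–IV.3)

*Proof of Lemma IV.1.* Conditionally on $(\hat q_e)_e$, the edge variables of any one sample are independent with means $\hat q_e$. Thus $\hat q_\pi$ is the conditional expectation of the empirical disagreement frequency of the ends of $\pi$. That frequency has law $\mathrm{Bin}(n,q_\pi)/n$, so by Jensen's inequality $\hat q_\pi$ obeys the same Chernoff bounds.

Since $\mathrm{KL}\ge h$, we get $\mathbb P[z_\pi\ge u]\le2e^{-u}$. Integration gives $\mathbb Ee^{z_\pi/2}\le3$. By independence across edges, $\mathbb Ee^{x_F/2}\le1+(3e^{-3/2})^{|F|}\le2$. □

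*Proof of Lemma IV.2.* Add zero variables so that there are exactly $p$. It suffices to consider $|S|=k$. By Markov's inequality, $\sum_ve^{\Gamma_v}\le pe^a/\delta$ with probability at least $1-\delta$. On this event, convexity gives $\exp(k^{-1}\sum_{v\in S}\Gamma_v)\le pe^a/(k\delta)$. □

For Lemma IV.3 we first treat a path of bounded mass.

**Lemma IV.5.** *Fix a path $e_1,\dots,e_\ell$ of mass at most $1$, an integer $b\ge1$, and $u\ge1$. With probability at least $1-e^{-u}$, every $w\in[-1,1]^\ell$ with $\|w\|_{\mathsf{BV}}\le b$ satisfies*

$$\Big|\sum_i(\hat\kappa_i-\kappa_i)w_i\Big|\le C\Big(\sqrt{\frac bn}+\frac un+\sqrt{\frac un\sum_i\kappa_iw_i^2}\Big).$$

*Proof.* Let $U$ be the maximum of $|\sum_{i\in I}(\hat q_i-q_i)|$ over unions $I$ of at most $b$ intervals. Suppose first that $w\ge0$, and let $r(y)$ count the intervals in $\{i:w_i>y\}$. Then $\int_0^1(r(y)-1)_+\,dy\le b/2$. Divide each level set into groups of at most $b$ intervals and integrate over $y$. This gives $|\sum_i(\hat q_i-q_i)w_i|\le3U/2$. For general $w$, taking positive and negative parts gives the bound $3U$.

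The variable $U$ is a convex function of the independent counts $n\hat q_i$. A binomial is dominated in convex order by the Poisson variable with the same mean, so we may bound $\mathbb EU$ using Poisson counts. Their total $M$ has mean at most $n/2$, and given $M$ they are the counts of $M$ i.i.d. draws. Unions of $b$ intervals have VC dimension at most $2b$. The VC inequality in expectation [9] therefore gives

$$n\,\mathbb EU\le C\,\mathbb E\sqrt{bM}+\mathbb E|M-\mathbb EM|\le C\sqrt{bn}.$$

We use Talagrand's inequality in the following form [15, Theorem 1.1]. Let $Z$ be the supremum of a countable family of sums $\sum_jf_j(W_j)$, where the $W_j$ are independent and the summands are centered and lie in $[-1,1]$. If each sum has variance at most $v$, then

$$\mathbb P[Z\ge\mathbb EZ+y]\le\exp\Big(-\frac{y^2}{2v+4\mathbb EZ+3y}\Big).$$

Apply this to the sums $\sum_{l,i}(Y^{(l)}_{e_i}-q_i)w_i$, over a countable dense subset of the admissible $w$ with $\sum_i\kappa_iw_i^2\le\sigma^2$. This class of $w$ is symmetric, so $Z$ also bounds absolute values. With probability at least $1-e^{-2u}$,

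$$Z\le C\big(\sqrt{bn}+u+\sigma\sqrt{nu}\big).$$

Take a union bound over $\sigma^2=j/u$ for $1\le j\le\lceil u\rceil$. Each $w$ is covered by a value $\sigma^2\le\sum_i\kappa_iw_i^2+1/u$, and the lemma follows. □

*Proof of Lemma IV.3.* Apply Lemma IV.5, with $u=4L$ and variation bound $b+2$, to every path of mass at most $1$ and every $b\in\{1,2,\dots,2^k\}$ that is a power of two. The total failure probability is at most $(k+1)p^2e^{-4L}\le\delta$. We also retain the event from Section IV-A, on which all $\hat\kappa_e<1$. Taking $w\equiv1$ and using $n\ge CL$, every path of mass in $[3/4,1]$ satisfies $\sum\hat\kappa_e\ge0.9\sum\kappa_e$.

Now fix an arbitrary directed path and a function $g$. Define

$$G_\ell=g(\ell+1),\qquad G_{i-1}=\kappa_ig(i)+(1-\kappa_i)G_i,\qquad\Delta_i=g(i)-G_i.$$

Put $\psi_i=\prod_{j\le i}(1-\kappa_j)$, and define $\hat\psi_i$ similarly. When the edges are revealed in order, the Doob martingale of $g(\tau)$ under $P$ has increments $\mathbf 1\{\tau\ge i\}(\mathbf 1\{e_i\text{ closed}\}-\kappa_i)\Delta_i$. Taking their means under $Q$ and their second moments under $P$ gives

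$$\hat\nu g-\nu g=\sum_i\hat\psi_{i-1}(\hat\kappa_i-\kappa_i)\Delta_i,\qquad\operatorname{Var}_\nu g=\sum_i\psi_i\kappa_i\Delta_i^2.\tag{IV.8}$$

Cut the path into consecutive intervals $I_0,I_1,\dots$ of mass at most $1$, all but the last having mass at least $3/4$. Let $\lambda_j\ge3j/4$ be the mass preceding $I_j$, and let $\alpha_j\le e^{-0.9\lambda_j}$ be the value of $\hat\psi$ just before $I_j$.

On $I_j$, set $w_i=\hat\psi_{i-1}\Delta_i/\alpha_j\in[-1,1]$. The factor $\hat\psi_{i-1}/\alpha_j$ is monotone with values in $[0,1]$, and $|G_i-G_{i-1}|\le\kappa_i$. Hence $\|w\|_{\mathsf{BV}}\le b+2$ on $I_j$.

Since $1-\kappa\ge e^{-1.2\kappa}$ for $\kappa\le1/4$, we have $\psi_i\ge e^{-1.2(\lambda_j+1)}$ on $I_j$. By (IV.8),

$$\sum_{i\in I_j}\kappa_iw_i^2\le e^{1.2(\lambda_j+1)}\operatorname{Var}_\nu g.$$

Lemma IV.5 now bounds the contribution of $I_j$ to $|\hat\nu g-\nu g|$ by

$$Ce^{-0.3\lambda_j}\Big(\sqrt{\frac bn}+\frac Ln+\sqrt{\frac{L\operatorname{Var}_\nu g}n}\Big).$$

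Summing over $j$ proves the lemma. □

## Appendix: Proof of Lemma IV.4

We may assume $A,B\le1$, since otherwise the bound is trivial. Let $W=\mathbb E_Q\sum_t\operatorname{Var}_{P_t}f_t$. Telescoping and Cauchy–Schwarz give

$$|Qf-Pf|=\Big|\mathbb E_Q\sum_t(Q_t-P_t)f_t\Big|\le A+\sqrt{BW}.$$

Because $f_t\in[0,1]$, we have $\operatorname{Var}_{P_t}(f_t^2)\le4\operatorname{Var}_{P_t}f_t$. Telescoping the squares gives

$$W=\mathbb E_Q\sum_t\big(P_tf_t^2-f_{t-1}^2\big)=\mathbb E_Q\sum_t(P_t-Q_t)f_t^2+Qf^2-f_0^2\le A+2\sqrt{BW}+1.$$

Thus $W\le2+2\sqrt W$, so $\sqrt W\le1+\sqrt3<3$. □

## References

[1] AZAR, M. G., MUNOS, R., AND KAPPEN, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning 91* (2013).

[2] BHATTACHARYYA, A., GAYEN, S., PRICE, E., AND VINODCHANDRAN, N. V. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC* (2021).

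[3] BOIX-ADSERÀ, E., BRESLER, G., AND KOEHLER, F. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. In *FOCS* (2021).

[4] BRESLER, G., AND KARZAND, M. Learning a tree-structured Ising model in order to make predictions. *The Annals of Statistics 48* (2020).

[5] BRESLER, G., AND KARZAND, M. Minimax prediction in tree Ising models. In *ISIT* (2020).

[6] BUN, M., DESAI, R., AND FERREIRA PINTO JR., R. Testing distributions against bounded distinguishers. *arXiv:2607.15645* (2026).

[7] DASKALAKIS, C., AND PAN, Q. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT* (2017).

[8] DASKALAKIS, C., AND PAN, Q. Sample-optimal and efficient learning of tree Ising models. In *STOC* (2021).

[9] DEVROYE, L., AND LUGOSI, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] DEVROYE, L., MEHRABIAN, A., AND REDDAD, T. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics 14* (2020).

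[11] EDWARDS, R. G., AND SOKAL, A. D. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review D 38* (1988).

[12] FOSTER, D. J., HAN, Y., QIAN, J., AND RAKHLIN, A. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS* (2024).

[13] JAYRAM, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM* (2009).

[14] KANDIROS, V., DASKALAKIS, C., DAGAN, Y., AND CHOO, D. Learning and testing latent-tree Ising models efficiently. In *COLT* (2023).

[15] KLEIN, T., AND RIO, E. Concentration around the mean for maxima of empirical processes. *The Annals of Probability 33* (2005).

[16] MASSART, P. *Concentration Inequalities and Model Selection*. Springer, 2007.

[17] NIKOLAKAKIS, K. E., KALOGERIAS, D. S., AND SARWATE, A. D. Predictive learning on hidden tree-structured Ising models. *Journal of Machine Learning Research 22* (2021).

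[18] O'DONNELL, R., AND SERVEDIO, R. A. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing 37* (2007).

[19] PANINSKI, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory 54* (2008).

[20] SCARLETT, J., AND CEVHER, V. An introductory guide to Fano's inequality with applications in statistical estimation. *arXiv:1901.00555* (2019).

[21] TSYBAKOV, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
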